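# Cooperative Resource Sharing with Asymmetric Players: When Does Everyone Stay Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who compete for a resource through Kelly's mechanism may look for partners before they bid, possibly against an adamant player who never cooperates. Singhal and Kavitha showed that $n>4$ identical players stay alone at every pure Nash equilibrium (NE) of this coalition formation game. We allow arbitrary influence factors and arbitrary rules for dividing the worth of a coalition. For $n\ge5$ we give an exact test, involving only $\lfloor n/2\rfloor$ partitions in which the strongest players are paired with the weakest. If one of these passes the test, it emerges at an NE under Shapley sharing. If none passes, then under every sharing rule all players stay alone at each NE that leads to a unique partition. For $n\ge50$ this conclusion also covers profiles that lead to multiple partitions. Further, for all $n\ge5$ and all pure NE, everyone stays alone whenever the non-cooperative resource shares of the $n$ players differ by a factor below an explicit constant $\rho_n=n/2-2+o(1)$. No larger constant works for all strengths of the adamant player.

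## I. Introduction

In Kelly's mechanism [3] a resource is divided in proportion to bids, which we weight by influence factors. Players who bid jointly face less competition, but so does everybody else. Hence the worth of a coalition depends on the whole partition, and each member is tempted to leave while the others stay together.

Singhal and Kavitha [1] studied a coalition formation game (CFG) built on this mechanism. Their main result concerns $n>4$ identical players, who share equally within coalitions, and an adamant player of any strength. It states that no NE leads to multiple partitions and that all players are alone at every NE. Their later paper [2] also takes up asymmetric players and finds that asymmetry can make coalitions stable. In economics the same bidding game is the lottery contest; see [6] for the profitability of mergers and [7] for secession from the grand coalition. To our knowledge, no necessary and sufficient condition for the conclusion of [1] was known for arbitrary influence factors.

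We derive such a condition. The first candidate is that the strongest and the weakest player cannot gain by merging. This is not enough, since several pairs can be stable together when that pair is not stable alone. We show that it is enough to examine $\lfloor n/2\rfloor$ explicit pairings (Theorem 1), and that none of them can be omitted (Theorem 3). The test covers NE with a unique partition when $n\ge5$, and all NE when $n\ge50$.

We also find how much asymmetry the conclusion of [1] tolerates, for every $n\ge5$, every NE and every sharing rule (Theorem 2). The resource shares need not be equal: they may differ by any factor below $\rho_n\approx n/2$. This constant is the best one valid for all strengths of the adamant player.

## II. Problem Description and Background

The players in $N_C=\{1,\dots,n\}$, called C-players, are willing to cooperate. Their influence factors are $\lambda_1\ge\dots\ge\lambda_n>0$. The adamant player $0$ has factor $\lambda_0\ge0$, where $\lambda_0=0$ means that it is absent. With cost factor $\gamma>0$ and actions $a_i\in[0,\hat a]$, $\hat a>n/\gamma$, player $i$ obtains

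$$\frac{\lambda_ia_i}{\sum_{j=0}^n\lambda_ja_j}-\gamma a_i. \tag{1}$$

We work with the *costs* $c_i=\lambda_n/\lambda_i$. Thus $c_1\le\dots\le c_n=1$ and $c_0\in(0,\infty]$. Put $d_i=1-c_i$ for $i\in N_C$. Terms involving $c_0$ are dropped when player $0$ is absent.

Let $\mathcal P$ be a partition of $N_C$; player $0$ is always on its own. Each coalition maximizes the sum of its members' utilities. The member with the smallest index is its *leader*, and the others are *followers*. The next result is the standard equilibrium of an asymmetric lottery contest [4], [5].

**Lemma 1 [Utilities of coalitions].** *Let $L$ be the set of leaders of $\mathcal P$, and let the level $T=T(\mathcal P)$ solve*

$$\sum_{l\in L\cup\{0\}}(1-c_l/T)^+=1. \tag{2}$$

*At equilibrium, a coalition $S$ with leader $i$ gets the resource share $(1-c_i/T)^+$. Its utility $v(S,\mathcal P)$ is the square of this share.*

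**Proof:** See Appendix B. ∎

As in [1], the grand coalition has utility $1$ when player $0$ is absent; we then set $T=\infty$. We write ALC for the partition into singletons, and $p_1\ge\dots\ge p_n$ for the resource shares of the C-players at ALC.

## III. Coalition Formation Game

### A. Partitions formed by a strategy profile

We use the game of [1], whose proposal framework is credited there to Nevrekar. Player $i$ proposes a set $x_i\subseteq N_C$ containing $i$. A profile $\underline x$ defines a graph $G$, in which $i\ne j$ are adjacent when $i\in x_j$ and $j\in x_i$.

The profile *leads to* $\mathcal P$ if every coalition of $\mathcal P$ is a clique of $G$ and no union of two coalitions is a clique. Let $\Pi(G)$ be the set of these partitions.

### B. Utility of a player

A *sharing rule* is any choice of numbers $\varphi_i(\mathcal P)$ with $\sum_{i\in S}\varphi_i(\mathcal P)=v(S,\mathcal P)$ for all $S\in\mathcal P$. As in [1], a player evaluates a profile by its worst outcome:

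$$U_i(\underline x)=\min_{\mathcal P\in\Pi(G)}\varphi_i(\mathcal P). \tag{3}$$

Throughout, NE means pure NE, and an *NE-partition* is a partition to which some NE leads. ALC is always an NE-partition, through $x_i=\{i\}$.

The *Shapley rule* is the Shapley value confined to each coalition [10]. We need it only for pairs. There, each member receives its utility after a split (the other coalitions being fixed), plus half of the surplus of the pair.

### C. Viable partitions

Let $\mathcal P_{-i}$ be obtained from $\mathcal P$ by making $i$ a singleton. We call $\mathcal P$ *viable* if

$$v(S,\mathcal P)\ge\sum_{i\in S}v(\{i\},\mathcal P_{-i})\quad\text{for all }S\in\mathcal P. \tag{4}$$

This is potential internal stability (see [9], building on [8]), imposed on every coalition. A *matching* is a partition into pairs and singletons.

**Lemma 2 [NE and viability].** *Under any sharing rule, if an NE leads to a unique partition, then this partition is viable. Under the Shapley rule, every viable matching is the unique partition of some NE.*

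**Proof:** See Appendix B. ∎

For $1\le r\le\lfloor n/2\rfloor$, the *test matching* $\mathcal M_r$ consists of the pairs

$$\{1,n-r+1\},\ \{2,n-r+2\},\ \dots,\ \{r,n\}, \tag{5}$$

with all other players alone.

## IV. Initial Analysis

If $p_n=0$, merging players $1$ and $n$ does not change the level, so $\mathcal M_1$ is viable. **In this section we assume $p_n>0$.** Then $T(\mathrm{ALC})=1+u$ with $u>0$, and every partition has level at least $1+u$.

### A. Effect of one departure

For a list $L$ of costs in $(0,1]$ with sum $C_L$, define

$$g_L(t)=\sum_{l\in L}(t-c_l)+(t-c_0)^+-t,\qquad f_l(t)=(1-c_l/t)^2. \tag{6}$$

The function $g_L$ is convex, with slope at least $|L|-1$. Its zero is

$$T(L)=\min\Big\{\frac{C_L}{|L|-1},\ \frac{C_L+c_0}{|L|}\Big\}.$$

A partition with leader set $L$ has level $T(L)$. We write $L+e$ for $L$ with one more entry $c_e\le1$; repetitions are allowed. If a follower $j$ leaves its coalition, the level becomes $T(L+j)$. If a leader leaves, it becomes $T(L+e)$, where $e$ is its strongest follower.

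Suppose $T=T(L)>1$ and put $\tau=T(L+e)$. Then $c_e<\tau<T$. The added player has share $q=1-c_e/\tau=-g_L(\tau)/\tau$. As $c_e$ increases, $\tau$ increases and $q$ decreases. Comparing $g_L(t)/t$ at $\tau$ and at $T$ gives

$$C_L+c_0\mathbb 1_{c_0<\tau}\ \le\ D:=\frac{q}{1/\tau-1/T}\ \le\ C_L+c_0\mathbb 1_{c_0<T}. \tag{7}$$

Put $\alpha=c_i/D$ and $p=1-c_i/\tau$. Then $1-c_i/T=p+\alpha q$, and so

$$f_i(T)-f_i(\tau)=2\alpha pq+\alpha^2q^2. \tag{8}$$

Since $g_L(1)<0$, we also have $D\ge C_L>|L|-1$.

For $c_i\le c_e$, we say that the pair $(c_i,c_e)$ *holds at $L$* if $f_i(T)\ge f_i(\tau)+f_e(\tau)$. By (8), this means

$$(1-\alpha^2)(\tau-c_e)\le2\alpha(\tau-c_i). \tag{9}$$

A matching is viable exactly when all its pairs hold at its leader set.

**Lemma 3 [Monotonicity].** *Let $T(L)>1$.*

*i) If $c_l\le c_i$ and $0<\tau\le T\le c_l+c_i$, then $f_l(T)-f_l(\tau)\ge f_i(T)-f_i(\tau)$. Also, $T(L)$ is at most the sum of any two entries of $L$.*

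*ii) If $|L|\ge3$ and $(c_i,c_e)$ holds at $L$, then so does $(c_i,c)$ for every $c\in[c_e,1]$.*

*iii) If $|L'|=|L|\ge3$, $C_{L'}\le C_L$ and $T(L')>1$, then a pair that holds at $L$ also holds at $L'$.*

**Proof:** See Appendix B. ∎

### B. Gain of a leader

Consider a partition with leader set $L$, $k=|L|$ coalitions and $r=n-k$ followers, and fix a follower $e$. Let $m$ be the largest number of followers in one coalition, so that $n\le k(m+1)$. Let $m_e$ be the number of followers in the coalition of $e$. Write $\tau=T(L+e)=1+w$ and $\delta=\mathbb 1_{c_0<\tau}$, and set

$$C=C_L+\delta c_0,\quad A=\frac C{c_1},\quad\theta=\frac{k+\delta}{n-1+\delta},\quad y=1+\frac{d_1}w,\quad\zeta=1+\frac{d_e}w,\quad\Gamma=\frac{2y\zeta}A+\frac{\zeta^2}{A^2}. \tag{10}$$

Observe that $A\ge k$, $1\le\zeta\le y$ and $(k+\delta)\tau=C+c_e$.

**Lemma 4 [Comparison with $\mathcal M_1$].**

*i) Every leader $i$ satisfies $f_i(T(L))-f_i(\tau)\le\Gamma f_n(\tau)$.*

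*ii) We have $u\le\theta w$.*

*iii) Suppose that $r\ge2$ and $\mathcal M_1$ is not viable. Then for every $A_0\ge A+(r-1)/c_1$,*

$$y-1<\theta\Big(\frac{A_0-1/A_0}2-1\Big). \tag{11}$$

*If $k+\delta\ge2$, one may take $A_0=A(n-2+\delta)/(k-1+\delta)$. Consequently, for $k\ge2$,*

$$\frac{2y}A<1+\frac{r-1}{n-1}\Big(\frac1{k-1}+\frac2k\Big). \tag{12}$$

**Proof:** See Appendix B. ∎

We will repeatedly meet the inequality

$$\Gamma\ge\zeta^2+m_e-1. \tag{13}$$

It says that $2y/A\ge(1-A^{-2})\zeta+(m_e-1)/\zeta$. For $k\ge2$ it therefore implies

$$y\ge\sqrt{(m_e-1)(A^2-1)},\qquad 1\le\zeta\le Z:=\frac{2Ay}{A^2-1}\le\frac{2ky}{k^2-1},\qquad\Gamma\le Z^2. \tag{14}$$

The first bound is the AM–GM inequality. The last holds because $\Gamma$ increases with $\zeta$ and equals $Z^2$ at $\zeta=Z$.

**Lemma 5 [Reduction to test matchings].** *Let $n\ge5$ and let $\mathcal P\ne\mathrm{ALC}$ be viable. If $\mathcal P$ is a matching with $r$ pairs, then $\mathcal M_r$ is viable. Otherwise $\mathcal M_1$ is viable.*

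**Proof:** See Appendix B. ∎

### C. Profiles with multiple partitions

For identical players, [1] treats these profiles by selecting a partition with the most coalitions. We adapt this idea and select a deviation with the lowest level.

Fix an NE with graph $G$, under any sharing rule. Among the partitions formed when player $l$ deviates to $\{l\}$, let $\mathcal R_l$ be one of lowest level, and call this level $\tau_l$.

**Lemma 6 [Lowest deviation].**

*i) For every $\mathcal P\in\Pi(G)$ and every $S\in\mathcal P$ with leader $i$,*

$$f_i(T(\mathcal P))\ge\sum_{l\in S}f_l(\tau_l). \tag{15}$$

*ii) If $\mathcal R_l\notin\Pi(G)$, then merging $\{l\}$ with some coalition $S'$ of $\mathcal R_l$ gives a partition $\mathcal P_l\in\Pi(G)$. Here $\tau_l=T(L_l+e_l)$, where $L_l$ is the leader set of $\mathcal P_l$ and $e_l=\max\{l,\min S'\}$.*

*iii) If $G$ has an edge and $l$ minimizes $\tau_l$, then $\mathcal R_l\notin\Pi(G)$. The parameters (10) of $(\mathcal P_l,e_l)$ satisfy (13) and $\Gamma\ge m$.*

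**Proof:** See Appendix B. ∎

## V. Asymmetric Players, $n>4$

The influence factors are now arbitrary, and $p_n=0$ is allowed. The proofs for this section are in Appendix A.

### A. An exact test

**Theorem 1 [Test for staying alone].** *Let $n\ge5$.*

*i) If some $\mathcal M_r$ is viable, then under the Shapley rule it is the unique partition of some NE.*

*ii) If no $\mathcal M_r$ is viable, then under every sharing rule, every NE that leads to a unique partition leads to ALC.*

*iii) If no $\mathcal M_r$ is viable and $n\ge50$, then under every sharing rule, every NE leads only to ALC.* ∎

**Remarks:** By (9), the test takes $O(n^2)$ arithmetic operations. For $n\ge50$, the theorem also shows that if any sharing rule can sustain some cooperation, then the Shapley rule can sustain some cooperation using only pairs.

### B. How much asymmetry is tolerated

Put $h=\lceil n/2\rceil$ and

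$$\sigma(k)=\frac12-\frac1{2k}-\frac1{k+1},\qquad\rho_n=1+n\,\sigma(h).$$

**Theorem 2 [Unique NE-partition].** *Let $n\ge5$ and $p_1<\rho_np_n$. Then under every sharing rule, no NE leads to multiple partitions, and ALC is the only NE-partition.* ∎

| $n$ | 5 | 6 | 7 | 8 | 10 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_n$ | $17/12$ | $3/2$ | $89/40$ | $12/5$ | $10/3$ | $n/2-2+o(1)$ |

**Remarks:** Identical C-players have $p_1=p_n>0$ for every $\lambda_0$. Hence Theorem 2 contains Theorem 2 and Corollary 2 of [1]. The bound $n>4$ also appears in the formula, since $\rho_n>1$ exactly when $n\ge5$.

**Theorem 3 [Sharpness].** *Let $n\ge5$, $1\le r\le\lfloor n/2\rfloor$ and $n\sigma(n-r)<\vartheta<n\sigma(n-r+1)$. There are influence factors $\lambda_0,\dots,\lambda_n$ with $p_1/p_n=1+\vartheta$ for which $\mathcal M_r$ is the only viable test matching.* ∎

Thus every test matching is needed in Theorem 1. Taking $r=\lfloor n/2\rfloor$ shows that $\rho_n$ cannot be increased in Theorem 2.

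## VI. Without Adamant Player

When $\lambda_0=0$, the test gives a sharp bound directly on the influence factors. Put

$$\varepsilon_5=\varepsilon_6=\frac1{12},\qquad\varepsilon_n=\frac1{n-1}-\frac2{n(n-2)}\quad(n\ge7).$$

**Corollary 1.** *Let $n\ge5$ and $\lambda_0=0$. If $\lambda_n/\lambda_1>1-\varepsilon_n$, then no test matching is viable, so parts (ii) and (iii) of Theorem 1 apply. There are influence factors with $\lambda_n/\lambda_1=1-\varepsilon_n$ for which a test matching is viable.*

**Proof:** See Appendix A. ∎

For example, take the factors $(12,12,12,11,11,11)$. Each pair of $\mathcal M_3$ earns $1/9$. After a split, its members would earn $(4/15)^2+(3/15)^2=1/9$ in total, so $\mathcal M_3$ is viable. In contrast, $\mathcal M_1$ is not viable, because $(13/57)^2<(14/69)^2+(9/69)^2$.

## VII. Conclusions

We studied the CFG of [1] with arbitrary influence factors and sharing rules, for $n\ge5$. Our findings are: i) $\lfloor n/2\rfloor$ pairings decide whether cooperation can be sustained at an NE with a unique partition; ii) for $n\ge50$ they decide this for all NE; and iii) for all NE, cooperation requires $p_1\ge\rho_np_n$, and this constant is sharp.

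One case remains open. For $5\le n\le49$ and $p_1\ge\rho_np_n$, we have not excluded an NE with multiple partitions when no test matching is viable.

## Appendix A

**Proof of Theorem 1:** Part (i) follows from Lemma 2. Now suppose that no $\mathcal M_r$ is viable. Then $p_n>0$, and by Lemma 5 the only viable partition is ALC. With Lemma 2 this proves (ii).

For (iii), let $n\ge50$ and suppose that the graph $G$ of some NE has an edge. We will find a viable partition other than ALC.

**Step 1: The lowest deviation comes from a matching.** Let $(\mathcal P^*,e^*)$ be given by Lemma 6(iii). Let $\mathcal P^*$ have level $T^*$, with $k^*$ coalitions and $r^*$ followers. Write $\tau^*=\min_l\tau_l=1+w$. The parameters in (10) and (14) refer to $(\mathcal P^*,e^*)$.

If $k^*=1$, then $G$ is complete and $\mathcal P^*$ is viable by Lemma 2. If $r^*=1$, then $\mathcal P^*$ is viable by (15). So assume $k^*,r^*\ge2$. By (12) and (14), $m\le Z^2$ and

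$$Z<\frac{k^{*2}}{k^{*2}-1}\Big[1+\frac{r^*-1}{n-1}\Big(\frac1{k^*-1}+\frac2{k^*}\Big)\Big].$$

For $k^*=2$ this gives $Z<4$, so $n\le32$. For $3\le k^*\le8$ it gives $Z^2<6$, so $n\le48$. Hence $k^*\ge9$, which gives $Z<1.37$ and $m=1$.

Thus $\mathcal P^*$ is a matching, $k^*\ge n/2\ge25$ and $(r^*-1)/(n-1)\le1/2$. Substituting once more,

$$Z<1+1.7/k^*<1.07. \tag{16}$$

**Step 2: A partition of lowest level.** Let $\mathcal P\in\Pi(G)$ satisfy $T(\mathcal P)\le T^*$, and let $S\in\mathcal P$ be a non-singleton with leader $i$. By (15), $T(\mathcal P)>\tau^*$. By (15) and Lemmas 3(i) and 4(i),

$$\sum_{j\in S\setminus\{i\}}f_j(\tau^*)\le f_i(T(\mathcal P))-f_i(\tau^*)\le f_1(T^*)-f_1(\tau^*)\le Z^2f_n(\tau^*).$$

So $\mathcal P$ is a matching, and each follower $j$ is *light*, meaning that $d_j\le(Z-1)w$.

We also have $f_n(\tau^*)\le f_i(T^*)-f_i(\tau^*)$. Put $\omega_i=1+d_i/w$. Formula (8), with $\alpha<1/24$, gives $1\le2\omega_iZ/24+(Z/24)^2$. Therefore

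$$\omega_i>11. \tag{17}$$

In particular, leaders of pairs are not light. Applying this to $\mathcal P^*$ shows that at most $n-r^*=k^*$ players are light.

From now on, let $\mathcal P$ have the lowest level in $\Pi(G)$. Let $L$ be its leader set and $F$ its follower set, with $k=|L|\ge n/2$ and $r=|F|\ge1$. Put $F_r=\{n-r+1,\dots,n\}$. Both $F$ and $F_r$ consist of $r$ light players, so $|F\setminus F_r|\le k^*/2$. By (16),

$$\sum_{j\in F}d_j-\sum_{j\in F_r}d_j<w. \tag{18}$$

**Step 3: Bounds on all deviations.** We claim that if $\tau_l<T(L+n)$, then

$$\mathcal R_l\notin\Pi(G),\qquad|L_l|\ge k,\qquad\tau_l\ge T(L+e_l). \tag{19}$$

The first assertion holds because $\tau_l<T(L)$.

If $|L_l|<k$, then $L_l+e_l$ omits at least $r$ players. For $t\ge\tau^*$, (18) then gives

$$g_{L_l+e_l}(t)\le g_{N_C}(t)-\sum_{j\in F_r}(t-c_j)\le g_L(t)+w\le g_{L+n}(t).$$

At $t=\tau_l$ this contradicts $\tau_l<T(L+n)$. Hence $|L_l|\ge k$, and $g_{L_l}-g_L$ is nondecreasing. This difference is nonpositive at $T(L)$ by the choice of $\mathcal P$, and so also at $\tau_l$. Thus $g_{L+e_l}(\tau_l)\ge0$, which proves (19).

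Since $c_l\le c_{e_l}$ and $c_l\le c_n$, we conclude that

$$\tau_l\ge T(L+l)\quad\text{for every }l. \tag{20}$$

**Step 4: Every pair of $\mathcal P$ holds at $L$.** Take a pair with leader $i$ and follower $j$. If $\tau_i\ge T(L+j)$, the pair holds by (15) and (20). Otherwise put $t=\tau_i<T(L+j)\le T(L+n)$, so that (19) applies. Write $L'=L_i$ and $e=e_i$. Then $g_{L'}(t)=-(t-c_e)$.

**Case 1: When $e=i$.** Now $i$ is a follower in $\mathcal P_i$. By (15) and Lemma 3(i),

$$f_i(\tau^*)\le f_1(T(L'))-f_1(\tau^*). \tag{21}$$

Put $\nu=n/2-1\ge24$. The slope bound for $g$ gives $t-\tau^*\le T^*-\tau^*\le Zw/\nu$ and $T(L')-t\le(t-c_i)/\nu$. Using (16) and (17),

$$T(L')-\tau^*\le(\omega_i+1.12)w/\nu\le1.2\,\omega_iw/\nu.$$

Between these two levels, the share of player $1$ therefore rises by at most $\beta w/\tau^*$, where $\beta=1.2\,\omega_ic_1/(\nu\tau^*)\le\omega_i/20$. So (21) gives $\omega_i^2\le2y\beta+\beta^2$.

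Now $2yc_1<ZC<Zn\tau^*$ and $n/\nu\le50/24$. Hence $\omega_i^2\le2.7\,\omega_i+\omega_i^2/400$, contrary to (17). This case cannot occur.

**Case 2: When $e\ne i$.** Now $i$ leads a coalition of $\mathcal P_i$ that contains $e$. Put $t_0=T(L+e)$, so $t_0\le t$ by (19). By (15) and (20),

$$f_i(T(L'))-f_i(t)\ge f_e(t_0). \tag{22}$$

Let $c'=t+g_L(t)$. Adding the cost $c'$ to $L$ gives the level $t$, so $c_i\le c_e\le c'<c_j$. Let $p,q,\alpha$ be the quantities in (8) for the pair $(c_i,c')$ at $L$; here $\alpha<1/24$. Put $\xi=(t-c_e)/(t-c')\ge1$.

Since $g_L$ is convex and $g_{L'}-g_L$ is nondecreasing,

$$g_{L'}\big(t+\xi(T(L)-t)\big)\ge g_{L'}(t)+\xi\big(g_L(T(L))-g_L(t)\big)=0.$$

Hence $T(L')-t\le\xi(T(L)-t)$. The share of $i$ is concave in the level, so at $T(L')$ it is at most $p+\xi\alpha q$.

Next, $g_{L+e}(t)=c'-c_e$, so $t-t_0\le(c'-c_e)/k$. With $\kappa=1-1/k$, this gives

$$1-c_e/t_0\ge(t_0-c_e)/t\ge q\,(1+\kappa(\xi-1)).$$

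Thus (22) implies

$$\xi(2\alpha pq+\alpha^2q^2)+\xi(\xi-1)\alpha^2q^2\ge q^2(1+\kappa(\xi-1))^2\ge q^2\big(\xi+\xi(\xi-1)\alpha^2\big).$$

The last step follows by expanding in $\xi-1$, since $2\kappa\ge1+\alpha^2$ and $\kappa\ge\alpha$. Therefore $2\alpha pq+\alpha^2q^2\ge q^2$, that is, $(c_i,c')$ holds at $L$. By Lemma 3(ii), so does $(c_i,c_j)$.

Hence $\mathcal P\ne\mathrm{ALC}$ is viable, a contradiction. So $G$ has no edge, and $\Pi(G)=\{\mathrm{ALC}\}$. ∎

**Proof of Theorem 2:** The hypothesis gives $p_n>0$ and $d_1/u=p_1/p_n-1<n\sigma(h)$. Suppose that the graph of an NE has an edge, and take the partition and parameters of Lemma 6(iii). Since $\theta\le(k+1)/n$, Lemma 4(ii) gives

$$y<1+(k+1)\sigma(h). \tag{23}$$

The function $\sigma$ is increasing and below $1/2$, with $\sigma(3)=1/12$, $\sigma(4)=7/40$, $\sigma(5)=7/30$ and $\sigma(8)<1/3$. We reach a contradiction for every $k$.

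**Case 1: When $k\ge h$.** By (14), $y\ge(k^2-1)/(2k)=1+(k+1)\sigma(k)$, contrary to (23).

**Case 2: When $k=1$.** Here (13) gives $n-2\le2y\zeta\le2y^2$. But (23) gives $2y^2<3$ for $h=3$, $2y^2<5$ for $h=4,5$, and $2y^2<8$ for $h\ge6$. Each of these bounds is at most $n-2$.

**Case 3: When $k=2$.** Here $h-1\le m\le\Gamma\le5y^2/4$. By (23), $y$ is below $1.25$, $1.525$ and $1.7$ for $h=3,4,5$ respectively. It is below $2$ for $6\le h\le8$, and below $2.5$ for $h\ge9$. In each range $5y^2/4<h-1$.

**Case 4: When $3\le k<h$.** Here $2\le m\le Z^2$. From $n\le k(m+1)$ we get

$$\sigma(h)<\frac12-\frac3{2(h+1)}\le\frac12-\frac3{k(m+1)+3}.$$

First let $m=2$. Then $y<(k+1)/2$ and $Z<k/(k-1)$.

- If $k\ge4$, then $Z<4/3<\sqrt2$.
- If $k=3$ and $n\le8$, then $y<1.7$ and $Z<1.275<\sqrt2$.
- If $k=3$ and $n=9$, then $m_e=2$. So (14) gives $y\ge\sqrt8$, whereas $y<2$.

Now let $m\ge3$. If $k=3$, then $Z<9/4-3/(m+2)<\sqrt m$. If $k\ge4$, then $Z<k(k+3)/(k^2-1)$. This is below $\sqrt3$ for $k\ge5$ and below $2$ for $k=4$. Only $k=4$, $m=3$ remains. There $h\le8$, so $y<8/3$ and $Z<64/45<\sqrt3$.

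Thus the graph of every NE has no edge. ∎

**Proof of Theorem 3:** For small $u>0$, give cost $1-\vartheta u$ to the first $n-r$ players and cost $1$ to the others. Put $c_0=nu+(n-r)\vartheta u$. Then $T(\mathrm{ALC})=1+u$ and $p_1/p_n=1+\vartheta$.

Consider $\mathcal M_s$, with $k=n-s\ge3$ coalitions. If $s>r$, its first pair has equal costs and $\alpha\le1/k\le1/3$, so (9) fails.

If $s\le r$, splitting any pair gives the level $1+nu/(k+1)$. Condition (9) becomes

$$1+\frac{(k+1)\vartheta}n\ge\frac{1-\alpha^2}{2\alpha}.$$

As $u\to0$ we have $\alpha\to1/k$, so the right side tends to $1+(k+1)\sigma(k)$. For small $u$, the condition therefore holds for $s=r$ and fails for $s<r$. ∎

**Proof of Corollary 1:** Put $b(k)=1/k-2/(k^2-1)$. We have $b(3)=1/12$ and $b(4)=b(5)=7/60$, and $b$ decreases for $k\ge5$. Hence $\varepsilon_n=\min_{h\le k\le n-1}b(k)<1/(n-1)$.

Let $d_1<\varepsilon_n$. Then $g_{N_C}(1)<0$, so $p_n>0$. Suppose that $\mathcal M_r$ is viable, and let $L'$ consist of $k=n-r$ copies of $c_1$. Since $kd_1<1$, we have $T(L')>1$. By Lemma 3(ii) and (iii), the pair $(c_1,1)$ holds at $L'$. There $\alpha=1/k$ and $\tau=c_1+1/k$, so (9) reads $d_1\ge b(k)$. This is a contradiction.

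For sharpness, choose $k$ attaining the minimum. Give cost $1-b(k)$ to $k$ players and cost $1$ to the rest. Then $p_n>0$, and the same computation shows that $\mathcal M_{n-k}$ is viable. ∎

## Appendix B

**Proof of Lemma 1:** A coalition places any weighted bid most cheaply through its leader. The bound $\hat a$ does not bind, because spending more than $1$ gives negative utility. So the game is a lottery contest among the leaders and player $0$.

Let $B$ be the total weighted bid. The objectives are concave, and the first-order condition for the share $p$ of leader $i$ is $p=(1-\gamma B/\lambda_i)^+$. With $T=\lambda_n/(\gamma B)$, the shares sum to one exactly when (2) holds. The utility is $p-\gamma pB/\lambda_i=p^2$. ∎

**Proof of Lemma 2:** Start from any edge of $G$, with all other players alone, and merge cliques for as long as possible. This shows that every edge lies inside a coalition of some member of $\Pi(G)$. If $\Pi(G)=\{\mathcal P\}$, then $G$ is therefore the disjoint union of the cliques of $\mathcal P$, and deviating to $\{i\}$ leads only to $\mathcal P_{-i}$. At an NE, $\varphi_i(\mathcal P)\ge v(\{i\},\mathcal P_{-i})$. Summing over a coalition gives (4).

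Given a viable matching, let each player propose its own coalition. A deviation either changes nothing or splits the deviator's pair. The surplus of that pair is nonnegative, so under the Shapley rule the deviator does not gain. ∎

**Proof of Lemma 3:** i) The difference between the two gains equals

$$\Big(\frac1\tau-\frac1T\Big)(c_i-c_l)\Big[(c_l+c_i)\Big(\frac1\tau+\frac1T\Big)-2\Big]\ge0.$$

The second assertion holds because two shares sum to at most one.

ii) Let $k=|L|$, and regard $M=f_i(T)-p^2-q^2$ as a function of $c_e$. It is continuous and piecewise smooth. Its one-sided derivatives are

$$\frac2{s\tau}\big[q(s-1+q)-p(1-p)\big],$$

where $s\in\{k,k+1\}$ is the corresponding slope of $g_{L+e}$ at $\tau$.

By (7) and $g_L(T)=0$, we have $D\le kT$. Hence $1-p=\alpha D/\tau=\alpha(q+D/T)\le\alpha(k+q)$. At a zero of $M$, (8) gives $2\alpha p\le q$. So at such a point

$$p(1-p)\le q(k+q)/2<q(k-1+q).$$

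The one-sided derivatives are thus positive at every zero. Once $M$ is nonnegative, it stays nonnegative.

iii) For fixed $k$ and a fixed pair, the list enters (9) only through $C_L$. Decrease $C_L$ continuously to $C_{L'}$. Since $\alpha<1/2$, condition (9) reads

$$\frac{\tau-c_e}{\tau-c_i}\le\frac{2\alpha}{1-\alpha^2}.$$

The level $\tau$ decreases, so the left side does not increase. It remains to see that $D$, which is continuous in $C_L$, decreases.

If $c_0<\tau$, then $D=C_L+c_0$. If $c_0\ge T$, then $D=C_L$. Otherwise $T-\tau=(c_0-c_e)/k$ is constant and $D=T(\tau-c_e)/(T-\tau)$. In all three regimes $D$ is increasing in $C_L$. ∎

**Proof of Lemma 4:** i) By Lemma 3(i), it suffices to take $i=1$. In (8) we then have $p=yw/\tau$ and $q=\zeta w/\tau$, while (7) gives $\alpha\le1/A$.

ii) The followers other than $e$ have total cost at most $r-1$. Therefore

$$(n-1+\delta)(1+u)\le C_{N_C}+\delta c_0\le C+c_e+r-1=(k+\delta)(1+w)+r-1.$$

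This simplifies to $u\le\theta w$.

iii) Let $L_0=N_C\setminus\{n\}$. As $r\ge2$, the set $L+e$ omits some player. Hence $g_{L+e}(t)\le g_{L_0}(t)$ for $t\ge1$, and $T(L_0)\le\tau$.

By (7), the pair $(c_1,c_n)$ at $L_0$ has $D\le C_{L_0}+\delta c_0\le C+r-1$. So its $\alpha$ is at least $1/A_0$. This pair violates (9), which gives

$$\frac{d_1}u<\frac{1/\alpha-\alpha}2-1\le\frac{A_0-1/A_0}2-1.$$

Together with (ii), this proves (11).

Let $K=k-1+\delta\ge1$. Then $C=(K+1)\tau-c_e>K$, so $1/c_1<A/K$. Thus $A_0=A(K+r-1)/K$ is admissible. Dropping $1/A_0$ in (11) and rearranging gives

$$\frac{2y}A<1+(1-\theta)\Big(\frac1K+\frac2A\Big).$$

Since $1-\theta\le(r-1)/(n-1)$, (12) follows. ∎

**Proof of Lemma 5:** First let $\mathcal P$ be a matching, with leader set $L$ and followers $j_1<\dots<j_r$. Here $|L|\ge3$. Fix $l\le r$. Among the pairs containing $j_1,\dots,j_l$, one has a leader $i\ge l$. Its follower has index at most $j_l\le n-r+l$.

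By Lemma 3(ii), $(c_i,c_{n-r+l})$ holds at $L$. By Lemma 3(iii), it holds at $L'=\{1,\dots,n-r\}$. If $i\ne l$, then $c_l+c_i\ge c_1+c_2\ge T(L')$, so Lemma 3(i) lets us replace $c_i$ by $c_l$. Hence every pair of $\mathcal M_r$ holds.

Now let $m\ge2$, and suppose that $\mathcal M_1$ is not viable. For $k\ge2$, choose $e$ to be the strongest follower in a largest coalition. Any departure from this coalition gives a level of at least $\tau=T(L+e)$. So (4) and Lemma 4(i) give (13), with $m_e=m$. From (12) and (14),

$$2\sqrt{(m-1)(1-k^{-2})}<1+\frac{n-k-1}{n-1}\Big(\frac1{k-1}+\frac2k\Big). \tag{24}$$

**Case 1: When $k\ge2$ and $(k,m)\ne(2,2)$.** Inequality (24) fails in every instance.

- If $m\ge4$, the left side is at least $3$ and the right side is below $3$.
- If $m=3$ and $k\ge3$, the left side is at least $8/3$ and the right side is below $13/6$.
- If $m=3$ and $k=2$, then $n\le8$. The left side is $\sqrt6$ and the right side is at most $17/7<\sqrt6$.
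- If $m=2$ and $k\ge3$, then $n\le3k$. The left side exceeds $1.88$ and the right side is below $16/9$.

**Case 2: When $k=m=2$.** Here $n\in\{5,6\}$, $A\ge2$ and $y\ge\sqrt{A^2-1}\ge\sqrt3$.

Let $\delta=1$. Then (11), with $A_0=A(n-1)/2$, gives

$$y<\frac25+\frac{3A}5\quad(n=5),\qquad y<\frac12+\frac{5A}8-\frac1{10A}\quad(n=6).$$

At $A=2$ these bounds are $1.6$ and $1.7$, both below $\sqrt3$. Their slopes are below $1$, while $\sqrt{A^2-1}$ has slope above $1$. This is a contradiction.

Let $\delta=0$. Then $2w=C+c_e-2\le C-1$, so $1-c_1=(y-1)w\le(y-1)(Ac_1-1)/2$. Also $A\le\sqrt{y^2+1}\le y+0.27$. Hence

$$\frac1{c_1}\le\frac{2+(y-1)A}{y+1}\le y-1.73+\frac{3.46}{y+1}\le y-0.46.$$

For $n=5$, take $A_0=3y-0.65$ in (11). This gives $y<1.35$, which is false. For $n=6$, take $A_0=4y-1.11$. This gives $y+1/(4y-1.11)<1.89$. But the left side exceeds $1.9$ at $y=\sqrt3$ and increases from there.

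**Case 3: When $k=1$ and $c_0<c_1+c_2$.** Player $0$ has a positive share after every departure. So $D=c_1+c_0$ for each of them, and player $1$ has $\alpha=1/A$, with $A=(c_1+c_0)/c_1$.

Let $\bar p$ be the share of the grand coalition, and let $q_j\ge q_n$ be the share of follower $j$ after it leaves. Viability gives $\bar p^2\ge(\bar p-\alpha q_2)^2+q_2^2+(n-2)q_n^2$. Therefore

$$2\alpha\bar pq_2\ge(1+\alpha^2)q_2^2+(n-2)q_n^2\ge2q_2q_n\sqrt{(n-2)(1+\alpha^2)}.$$

It follows that $\bar p/q_n\ge\sqrt{(n-2)(1+A^2)}\ge(1+A)\sqrt{(n-2)/2}$.

Apply (11) with $e=n$ and $A_0=A(n-1)$. Here $y=\bar p/q_n-\alpha$, so

$$\bar p/q_n\le y+1<\Big(1-\frac1n\Big)(2+A)\le\frac32\Big(1-\frac1n\Big)(1+A).$$

Thus $\sqrt{(n-2)/2}<\frac32(1-1/n)$. This is false for $n=5$ and $n=6$, and for $n\ge7$ the left side exceeds $3/2$.

**Case 4: When $k=1$ and $c_0\ge c_1+c_2$.** Take $e=2$. Then $\tau=c_1+c_2$, $\delta=0$, $A=1$ and

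$$y=\frac{c_2}{c_1+c_2-1}\ge\frac1{c_1}.$$

With $A_0=1+(n-2)y$, (11) gives $y<(2n-3)/n$. Hence $y<2$ and $c_1>n/(2n-3)>1/2$.

At level $\tau$, the shares of players $1$ and $2$ sum to one. So these two players contribute at least $1/2$ to the right side of (4).

If $c_0\ge1+c_1$, each other player gets a share of at least $c_1/(1+c_1)>n/(3n-3)$ by leaving. Together they contribute more than $(n-2)n^2/(9(n-1)^2)$, which exceeds $1/2$ for $n\ge5$. The total exceeds $1$, contradicting (4).

If $c_0<1+c_1$, the grand coalition has share $c_0/(c_0+c_1)<(1+c_1)/(1+2c_1)<3/4$. By leaving, each player $j\ge3$ gets a share of at least $1-1/\tau=c_2/(\tau y)>1/4$. So the right side of (4) exceeds $1/2+3/16$, while the left side is below $9/16$. This contradiction completes the proof. ∎

**Proof of Lemma 6:** i) A singleton keeps its whole utility, so deviating to $\{l\}$ pays $f_l(\tau_l)$. At an NE, $\varphi_l(\mathcal P)\ge U_l(\underline x)\ge f_l(\tau_l)$. Sum over $l\in S$.

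ii) All coalitions of $\mathcal R_l$ are cliques of $G$. Two of them can have a clique as their union only if one is $\{l\}$. If $\mathcal R_l\notin\Pi(G)$, perform one such merger, with $S'$. No further merger is possible, since it would yield two coalitions of $\mathcal R_l$, both different from $\{l\}$, whose union is a clique. The merger removes exactly one leader, namely $e_l$.

iii) Let $\tau$ be the minimum of the levels $\tau_l$. Since $G$ has an edge, every member of $\Pi(G)$ has a non-singleton coalition. Since $\tau>1$, (15) then shows that every member has level above $\tau$. So $\mathcal R_l\notin\Pi(G)$.

For each $S\in\mathcal P_l$ with leader $i$, (15) and Lemma 4(i) give

$$\sum_{j\in S\setminus\{i\}}f_j(\tau)\le\Gamma f_n(\tau).$$

Every term on the left is at least $f_n(\tau)$, and the term of $e_l$ equals $\zeta^2f_n(\tau)$. A largest coalition gives $\Gamma\ge m$, and the coalition of $e_l$ gives (13). ∎
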